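# A Symmetry Proof of the Two-Layer Coding Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the two approximation bounds that Lin, Zhang, Zhu and Yu stated for two-layer coordinate coding of Lipschitz smooth functions. Their third smoothness condition says exactly that a certain kernel is almost symmetric, so their cubic bound reduces to one telescoping identity. Their second bound follows from the known single-layer argument, and one of its terms can be deleted. Examples show that the remaining constants are optimal for the prescribed approximants. Under bounds on higher derivatives, the symmetry argument extends to any number of layers.

## 1 Introduction

Local coordinate coding (LCC) [10] approximates a data point by an affine combination of anchor points, and a smooth function by a linear function of the combination weights. Its locality error is quadratic in the distance to the anchors. Yu and Zhang [9] made this error cubic by adding half of the gradient term at each anchor. Lin, Zhang, Zhu and Yu [5] then supplied that correction through a second layer of coding. Their main theoretical result, Lemma 2.2 of [5], consists of two bounds: one with a cubic error, and one for the case where the second layer does most of the approximating. Related estimates have since been used in dictionary learning [7] and generative modeling [2].

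No proof of the lemma is printed in [5]. The simplest earlier route that we know first establishes the single-layer inequalities of [9] and [10], and then passes to two layers. For the cubic bound, one adds and subtracts a gradient term under the sum, regroups to expose the smoothness remainder, and separately estimates the effect of coding the correction.

We replace these stages by one observation. Let

$$H_a(b)=f(a)+\tfrac12\nabla f(a)^\top(b-a).$$

The target $f(x)$ is $H_x(x)$, the two-layer approximant is a weighted sum of the values $H_v(u)$, and the smoothness hypothesis says that $H_a(b)$ is close to $H_b(a)$. The proof is then: *code one argument, swap the two, and code the other*. Each step contributes one term of the bound. No intermediate approximation lemma is needed, and no gradient terms have to be regrouped.

The earlier route is already elementary, so the gain lies in the organization of the argument, and it concerns the cubic bound. For the second bound we use the argument of [10], written out in full, and claim no new idea.

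The ingredients also have a history in approximation theory. Halving the gradient is the first case of the modified Taylor expansions of Han [4] and of Guessab, Nouisser and Schmeisser [3]; see also [1, 8]. For quadratic $f$, the kernel $H$ is the classical polar form, or blossom [6], which is exactly symmetric. Our contribution is to read the hypothesis of [5] as an approximate version of this symmetry, with one coding layer for each argument.

## 2 Coordinate Coding and Nonlinear Function Approximation

We first fix the setting of [5], then recall the single-layer estimates and state the two-layer result. The norm is Euclidean and anchor sets are finite.

**Definition 2.1 (Smoothness Conditions)** *Let $\alpha,\beta,\nu\ge0$. A differentiable $f:\mathbb R^d\to\mathbb R$ is called $(\alpha,\beta,\nu)$-Lipschitz smooth when, for all $a,b\in\mathbb R^d$,*

$$\|\nabla f(a)\|\le\alpha, \tag{S1}$$

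$$\left|f(b)-f(a)-\nabla f(a)^\top(b-a)\right|\le\beta\|b-a\|^2, \tag{S2}$$

$$\left|f(b)-f(a)-\tfrac12(\nabla f(a)+\nabla f(b))^\top(b-a)\right|\le\nu\|b-a\|^3. \tag{S3}$$

**Definition 2.2 (Coordinate Coding)** *A coding with anchor set $C\subset\mathbb R^d$ assigns to each $x\in\mathbb R^d$ real weights $\gamma_v(x)$, $v\in C$, that sum to one. Its reconstruction of $x$ is $\sum_v\gamma_v(x)v$. A two-layer coding is a coding $(\gamma^1,C^1)$ together with a coding $(\gamma^{2,v},C^{2,v})$ for each $v\in C^1$.*

The weights may be negative, and reconstructions need not be exact. With $x$ fixed, we abbreviate

$$\gamma_v=\gamma^1_v(x),\qquad \gamma_{v,u}=\gamma^{2,v}_u(x),\qquad h=\sum_v\gamma_v v,\qquad h_v=\sum_u\gamma_{v,u}u,$$

where $v$ ranges over $C^1$ and $u$ over $C^{2,v}$.

In this notation, the single-layer estimates of [10] and [9] are, respectively,

$$\Big|f(x)-\sum_v\gamma_vf(v)\Big|\le\alpha\|x-h\|+\beta\sum_v|\gamma_v|\,\|v-h\|^2,$$

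$$\Big|f(x)-\sum_v\gamma_v\big(f(v)+\tfrac12\nabla f(v)^\top(x-v)\big)\Big|\le\frac\alpha2\|x-h\|+\nu\sum_v|\gamma_v|\,\|x-v\|^3.$$

They are quoted for comparison and are not invoked below. The two approximants of [5] are

$$P(x)=\sum_v\gamma_vf(v)+\sum_v\gamma_v\sum_u\gamma_{v,u}\,\tfrac12\nabla f(v)^\top(u-v),
\qquad
Q(x)=\sum_v\gamma_v\sum_u\gamma_{v,u}f(u).$$

Both are linear in the features $\gamma_v$ and $\gamma_v\gamma_{v,u}$, with coefficients independent of $x$.

**Theorem 2.1 (Two-layer Approximation)** *For every two-layer coding, every $(\alpha,\beta,\nu)$-Lipschitz smooth $f$, and every $x\in\mathbb R^d$,*

$$|f(x)-P(x)|\le\frac\alpha2\|x-h\|+\nu\sum_v|\gamma_v|\,\|x-v\|^3+\frac\alpha2\sum_v|\gamma_v|\,\|x-h_v\|, \tag{1}$$

*and*

$$|f(x)-Q(x)|\le\alpha\sum_v|\gamma_v|\,\|x-h_v\|+\beta\sum_v|\gamma_v|\sum_u|\gamma_{v,u}|\,\|u-h_v\|^2. \tag{2}$$

Our (1) is inequality (2) of [5]. Our (2) is inequality (3) of [5] with the nonnegative term $\beta\sum_v|\gamma_v|\,\|x-h_v\|^2$ removed from the right side. The theorem therefore contains the whole of their Lemma 2.2, under the same hypotheses.

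## 3 Deep Coding by Symmetry

The only property of a coding that we need is that it commutes with affine functions. Because its weights sum to one,

$$\sum_v\gamma_v\,\ell(v)=\ell\Big(\sum_v\gamma_vv\Big)\qquad\text{for every affine }\ell. \tag{3}$$

### 3.1 Two Layer Proof

**Proof of (1).** The function $H_a(b)=f(a)+\frac12\nabla f(a)^\top(b-a)$ is affine in $b$, and by (S1) it is $\frac\alpha2$-Lipschitz in $b$. Condition (S3) reads

$$|H_b(a)-H_a(b)|\le\nu\|b-a\|^3.$$

By (3), we have $H_x(h)=\sum_v\gamma_vH_x(v)$ and $P(x)=\sum_v\gamma_vH_v(h_v)$. Since $f(x)=H_x(x)$, the error telescopes:

$$f(x)-P(x)=\underbrace{\big[H_x(x)-H_x(h)\big]}_{\text{first layer}}+\sum_v\gamma_v\underbrace{\big[H_x(v)-H_v(x)\big]}_{\text{swap}}+\sum_v\gamma_v\underbrace{\big[H_v(x)-H_v(h_v)\big]}_{\text{second layer}}.$$

In absolute value the brackets are at most $\frac\alpha2\|x-h\|$, $\nu\|x-v\|^3$ and $\frac\alpha2\|x-h_v\|$, respectively. ∎

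**Proof of (2).** Let $T_v(u)=f(h_v)+\nabla f(h_v)^\top(u-h_v)$. By (3), $\sum_u\gamma_{v,u}T_v(u)=f(h_v)$, so

$$f(x)-Q(x)=\sum_v\gamma_v\big[f(x)-f(h_v)\big]+\sum_v\gamma_v\sum_u\gamma_{v,u}\big[T_v(u)-f(u)\big].$$

In absolute value the first bracket is at most $\alpha\|x-h_v\|$, by (S1) and the mean value theorem. The second is at most $\beta\|u-h_v\|^2$, by (S2). ∎

This completes the proof of Theorem 2.1. The rest of the paper is not needed for it.

### 3.2 Multi-layer Extension

Deeper codings are proposed in [5] without an approximation bound. The proof of (1) shows how to obtain one: give the kernel one argument per layer.

Let $m\ge2$. An *$m$-layer coding* is a tree of paths $p=(v_1,\dots,v_j)$ of length $|p|=j\le m$, rooted at the empty path. Each path with $|p|<m$ carries a coding $(\gamma^p,C^p)$, and its children are the paths $(p,u)$ with $u\in C^p$. For fixed $x$, let $h_p$ be the reconstruction of $x$ by that coding, and define the path weights by

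$$\Gamma_\emptyset=1,\qquad \Gamma_{(p,u)}=\Gamma_p\,\gamma^p_u(x).$$

We keep the notation $\gamma_v$ and $h$ for the coding at the root. The kernel is now

$$H_a(y_2,\dots,y_m)=\sum_{S\subseteq\{2,\dots,m\}}\frac{(m-|S|)!}{m!}\,D^{|S|}f(a)\big[(y_i-a)_{i\in S}\big],$$

where $D^kf(a)$ is the $k$th derivative as a $k$-linear form and $D^0f=f$. The kernel is affine in each $y_i$, and for $m=2$ it is the one used above.

**Theorem 3.1 (Multi-layer Approximation)** *Let $m\ge2$ and $f\in C^{m+1}(\mathbb R^d)$. Suppose that $D^kf$ has operator norm at most $M_k$ everywhere, for $1\le k\le m-1$ and for $k=m+1$. Fix an $m$-layer coding and a point $x$. Choose $r>0$ so that, for every nonempty path $p=(v_1,\dots,v_j)$ with $\Gamma_p\ne0$, the points $x,v_2,\dots,v_j$ lie within distance $r$ of $v_1$. Put*

$$\Lambda=\sum_{k=1}^{m-1}\frac{m-k}{m(m-1)}\,\frac{M_k\,r^{k-1}}{(k-1)!}.$$

*Then the coefficients $w_p=H_{v_1}(v_2,\dots,v_m)$, which do not depend on $x$, satisfy*

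$$\Big|f(x)-\sum_{|p|=m}\Gamma_pw_p\Big|\le\frac{M_1}{m}\|x-h\|+\frac{M_{m+1}}{m\,(m+1)!}\sum_v|\gamma_v|\,\|x-v\|^{m+1}+\Lambda\sum_{1\le|p|<m}|\Gamma_p|\,\|x-h_p\|. \tag{4}$$

**Proof.** For $1\le j\le m$, let

$$A_j=\sum_{|p|=j}\Gamma_p\,H_{v_1}(v_2,\dots,v_j,x,\dots,x),$$

so that $A_m$ is the approximant. By (3),

$$f(x)-A_m=\big[f(x)-H_x(h,x,\dots,x)\big]+\sum_v\gamma_v\big[H_x(v,x,\dots,x)-H_v(x,\dots,x)\big]+\sum_{j=1}^{m-1}\big[A_j-A_{j+1}\big].$$

We bound the three parts in turn.

*First layer.* We have $H_x(y,x,\dots,x)=f(x)+\frac1m\nabla f(x)^\top(y-x)$. Taking $y=h$ gives the first term of (4).

*Swap.* Put $g(t)=f(v+t(x-v))$ and $\varphi(t)=g(t)-tg'(t)/m$. Then $\varphi(1)=H_x(v,x,\dots,x)$, and

$$\varphi^{(k)}(t)=\Big(1-\frac km\Big)g^{(k)}(t)-\frac tm\,g^{(k+1)}(t),\qquad 0\le k\le m.$$

Grouping the sets $S$ by size gives

$$H_v(x,\dots,x)=\sum_{k=0}^{m-1}\binom{m-1}{k}\frac{(m-k)!}{m!}\,g^{(k)}(0)=\sum_{k=0}^{m-1}\frac{\varphi^{(k)}(0)}{k!}.$$

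The swap error is therefore a Taylor remainder of $\varphi$. Since $\varphi^{(m)}(t)=-t\,g^{(m+1)}(t)/m$, its absolute value is at most

$$\frac{M_{m+1}\|x-v\|^{m+1}}{m}\int_0^1\frac{t(1-t)^{m-1}}{(m-1)!}\,dt=\frac{M_{m+1}\|x-v\|^{m+1}}{m\,(m+1)!}.$$

*Later layers.* Applying (3) in the variable $y_{j+1}$ gives

$$A_j-A_{j+1}=\sum_{|p|=j}\Gamma_p\big[H_{v_1}(v_2,\dots,v_j,x,x,\dots,x)-H_{v_1}(v_2,\dots,v_j,h_p,x,\dots,x)\big].$$

Only sets $S$ containing $j+1$ contribute to a bracket, and there are $\binom{m-2}{k-1}$ of them of size $k$. When $\Gamma_p\ne0$, all the other arguments lie within $r$ of $v_1$. The bracket then has absolute value at most

$$\sum_{k=1}^{m-1}\binom{m-2}{k-1}\frac{(m-k)!}{m!}\,M_k\,r^{k-1}\|x-h_p\|=\Lambda\|x-h_p\|.$$

Summing over $p$ and $j$ gives the last term of (4). ∎

If every reconstruction is exact, only the term of order $m+1$ remains. In that case $A_m=A_1$, which is the known combination of modified Taylor polynomials [3, 4]. Theorem 3.1 realizes that combination as a linear function of the path weights, and bounds the cost of inexact reconstruction at each layer.

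## 4 Examples

Three examples show that, for the approximants $P$ and $Q$, none of the five coefficients in (1) and (2) can be multiplied by a constant smaller than one. In each example $d=1$ and $x=0$.

### 4.1 Reconstruction terms

The function $f(y)=y$ is $(1,0,0)$-Lipschitz smooth. Take $C^1=\{s\}$ and $C^{2,s}=\{t\}$ with $s,t>0$, so that $h=s$ and $h_s=t$. Both sides of (1) equal $(s+t)/2$, and both sides of (2) equal $t$. The three coefficients involving $\alpha$ are therefore optimal.

### 4.2 Locality terms

Sine and cosine are $(1,\frac12,\frac1{12})$-Lipschitz smooth. Here (S2) follows from Taylor's theorem, and (S3) is the trapezoidal rule error bound applied to $f'$.

For the coefficient $\beta$, take $f=\cos$, $C^1=\{0\}$, and $C^{2,0}=\{-t,t\}$ with equal weights. All reconstructions are exact. The two sides of (2) are $1-\cos t$ and $t^2/2$, and their ratio tends to one as $t\downarrow0$.

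For the coefficient $\nu$, take $f=\sin$ and $C^1=\{t,-t^2\}$, with respective weights $t/(1+t)$ and $1/(1+t)$. Let $C^{2,v}=\{0\}$ for both anchors. Again all reconstructions are exact. Since $\sin v-\frac12v\cos v=\frac v2+\frac{v^3}{12}+O(|v|^5)$, the two sides of (1) are

$$\frac{t^4}{12(1+t)}+O(t^6)\qquad\text{and}\qquad\frac{t^4+t^6}{12(1+t)}.$$

Their ratio also tends to one as $t\downarrow0$.

## 5 Conclusion

The cubic bound for two-layer coding follows from one telescoping identity for an almost symmetric kernel. Its three terms are the costs of coding one argument, exchanging the arguments, and coding the other. The companion bound needs only a tangent plane and holds with one term fewer than stated in [5]. Under bounds on higher derivatives, the same telescoping handles $m$ layers, with a locality error of order $m+1$ in addition to the reconstruction errors. We have not addressed whether learned codebooks reconstruct accurately enough for this higher order to matter in practice.
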